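# Metric Projections onto Lines and Uniformly Smooth Renormings of Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $X$ be a real Banach space with closed unit ball $B_X$. For a nonempty closed convex set $K\subset X$ and $z\in X$, write

$$d(z,K):=\inf_{x\in K}\|z-x\|,\qquad P_K(z):=\{x\in K:\|z-x\|=d(z,K)\}.$$

A *metric selection* for $K$ is a map $\sigma$ with $\sigma(z)\in P_K(z)$ for every $z$. A *line* is a one-dimensional subspace.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(1)$. It satisfies $\omega(\lambda t)\le\max\{1,\lambda\}\,\omega(t)$. A map $\sigma$ is *$\omega$-continuous* if on each bounded set there is a constant $C$ with $\|\sigma(z)-\sigma(w)\|\le C\omega(\|z-w\|)$. When $\omega(t)=t^\alpha$, we call $\sigma$ *$\alpha$-Hölder*.

The moduli of smoothness and convexity of the norm are

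$$\rho(t):=\sup\{\tfrac12(\|x+k\|+\|x-k\|)-1:\ \|x\|=1,\ \|k\|\le t\},$$

$$\delta(\varepsilon):=\inf\{1-\tfrac12\|x+y\|:\ x,y\in B_X,\ \|x-y\|\ge\varepsilon\}.$$

The norm is *$p$-smooth* if $\rho(t)=O(t^p)$ as $t\to0$, and *$q$-convex* if $\delta(\varepsilon)\ge c\,\varepsilon^q$ for some $c>0$.

We start from the following consequence of Hoffman's error bound.

**LI'S THEOREM** [14]. *Let $X$ be a finite-dimensional space whose unit ball is a polytope, and let $K=\{x:Bx\le c\}$ be a nonempty polyhedron. Then $P_K$ is Lipschitz in the Hausdorff metric, with a constant depending only on $B$ and $X$.*

*Remark.* If $K$ is a line, then $P_K(z)$ is a segment, and its midpoint is a Lipschitz metric selection. The constant depends on the line, and we allow such dependence throughout.

The purpose of this paper is to find the Banach spaces in which this kind of stability is possible. We prove that if every line has a Lipschitz metric selection, then the space has an equivalent 2-smooth norm. Nothing is assumed about the given norm or about the size of the constants. For separable spaces the converse holds after renorming. The same is true for every modulus $\omega$, with 2-smoothness replaced by $\rho=O(\omega^2)$ (Theorem 1). Thus every separable space can be renormed so that metric projections onto lines are $\frac12$-Hölder, and this exponent can be improved exactly when the space is superreflexive.

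For Fréchet differentiable norms we prove a companion result, which relates subspaces of codimension two to the modulus of convexity (Theorem 2). Together the two results single out, among smooth spaces and up to isomorphism, the Hilbert spaces (Corollary 2).

We use the following classical facts; see [7, 18].

* A norm is $q$-convex if and only if its dual norm is $p$-smooth, where $1/p+1/q=1$.
* A space with $\rho(t)=o(t)$ is superreflexive. A superreflexive space has an equivalent $p$-smooth norm for some $p>1$ (Pisier [19]).
* If every functional in $X^*$ attains its norm, then $X$ is reflexive (James [12]).
* If the norm is Fréchet differentiable at a unit vector $x$, then unit functionals $g_n$ with $g_n(x)\to1$ converge to the derivative at $x$ (Šmulian). A norm whose dual norm is locally uniformly convex is Fréchet differentiable.
* A space having both an equivalent 2-smooth norm and an equivalent 2-convex norm has type 2 and cotype 2, and so is isomorphic to a Hilbert space (Kwapień [13]).

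For a convex function $\varphi$, put

$$\Delta\varphi(x,k):=\varphi(x+k)+\varphi(x-k)-2\varphi(x).$$

This is a nonnegative, even, convex function of $k$. When $\varphi$ is the norm, we write $\Delta(x,k)$. Since $\Delta(x,\lambda x)=0$ for $|\lambda|\le1$, convexity gives

$$\Delta(x,u+\lambda x)\le\tfrac12\Delta(x,2u)\qquad\text{for}\quad|\lambda|\le\tfrac12.\tag{1}$$

We also have

$$\frac12\int_{-1}^1\Delta(x+\tau e,he)\,d\tau\le\|e\|h^2\qquad\text{for}\quad h\ge0.\tag{2}$$

Indeed, $G(\tau):=\|x+(\tau+h)e\|-\|x+\tau e\|$ satisfies $|G|\le h\|e\|$, and the integral equals $\int_{1-h}^1G-\int_{-1-h}^{-1}G$.

Finally, $\rho=O(\omega^2)$ if and only if for every $R$ there is a constant $C_R$ such that

$$\Delta\|\cdot\|^2(x,k)\le C_R\,\omega(\|k\|)^2\qquad\text{for}\quad\|x\|,\|k\|\le R.\tag{3}$$

To see this, note that the left side equals

$$2\|x\|\Delta(x,k)+(\|x+k\|-\|x\|)^2+(\|x-k\|-\|x\|)^2.$$

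So (3) implies $\rho=O(\omega^2)$. In the other direction, the last two terms are each at most $\|k\|^2$. The first term is at most $4\|k\|^2$ if $\|x\|\le\|k\|$. Otherwise it is at most $C\|x\|^2\omega(\|k\|/\|x\|)^2\le C\max\{1,R\}^2\omega(\|k\|)^2$.

The first lemma is a standard way of passing from functions to norms (cf. [7, 8]).

**LEMMA 1.** *Let $Z$ be a closed subspace of finite codimension in $X$, and let $\Phi$ be an even continuous convex function on $Z$. Suppose that $c>\Phi(0)$, that $U:=\{\Phi\le c\}$ is bounded, and that for some $C,t_0>0$,*

$$\Delta\Phi(z,k)\le C\omega(\|k\|)^2\qquad\text{whenever}\quad\Phi(z)=c,\ \|k\|\le t_0.$$

*Then $X$ has an equivalent norm with $\rho=O(\omega^2)$.*

*Proof.* The Minkowski functional $|\cdot|$ of $U$ is an equivalent norm on $Z$, with unit sphere $\{\Phi=c\}$. Put $\gamma:=c-\Phi(0)$. Convexity along rays gives $\Phi(y)-c\ge\gamma(|y|-1)$ for $|y|\ge1$.

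Let $|z|=1$, and let $g$ be a subgradient of $\Phi$ at $z$. Then $g(z)\ge\gamma$ and $|g(y)|\le g(z)|y|$ for all $y\in Z$. Write $k=u+\lambda z$ with $g(u)=0$. We have $|\lambda|\le|k|$, $|u|\le2|k|$, and $|z\pm2u|\ge1$. Hence, by (1), for small $k$,

$$\Delta|\cdot|(z,k)\le\tfrac12\Delta|\cdot|(z,2u)\le\frac1{2\gamma}\Delta\Phi(z,2u)\le C'\omega(|k|)^2.$$

The space $X$ is isomorphic to the $l_2$-sum of $(Z,|\cdot|)$ and a Euclidean space, and (3) passes to this sum. ∎

The second lemma shows how a thin section of a ball forces best approximations to move.

**LEMMA 2.** *Suppose that $\max\|x\pm a\|<\min\|x\pm b\|$, and put $v:=a+3b$. Then any best approximations to $x+3b$ and to $x-3b$ from $\mathbb Rv$ are at distance greater than $\|v\|$ from each other.*

*Proof.* Put $M:=\max\|x\pm a\|$, and let $\tau v$ be a best approximation to $x+3b$. Then

$$\|x+3b-\tau v\|\le\|x+3b-v\|=\|x-a\|\le M.$$

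If $\tau\le\frac12$, convexity yields $\|x+3b-\frac12v\|\le M$. Since

$$x+b=\tfrac23\left(x+3b-\tfrac12v\right)+\tfrac13(x+a),$$

we would get $\|x+b\|\le M$, contrary to the hypothesis. Thus $\tau>\frac12$, and in particular $v\ne0$. Replacing $a,b$ by $-a,-b$ shows that every best approximation to $x-3b$ is $\tau'v$ with $\tau'<-\frac12$. ∎

**THEOREM 1.** *Let $X$ be a Banach space and $\omega$ a modulus.*

(a) *If every line in $X$ has an $\omega$-continuous metric selection, then $X$ has an equivalent norm with*

$$\rho(t)=O(\omega(t)^2).\tag{4}$$

*More precisely, if $X$ has no such norm, then there is a closed subspace $H$ of codimension at most one with the following property. The vectors $v\in H$ for which $\mathbb Rv$ has an $\omega$-continuous metric selection on $X$ form a set of the first category in $H$.*

(b) *Conversely, let $X$ be separable and have an equivalent norm satisfying* (4). *Then $X$ has an equivalent norm in which $P_K$ is single-valued and $\omega$-continuous for every nonempty finite-dimensional closed convex set $K$. If $\omega(t)=t$, then in this norm $P_K$ is Lipschitz on all of $X$, with a constant depending only on the span of $K-K$.*

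*Proof.* (a) We may suppose that $X$ is infinite-dimensional. Assume that, for every $f\in B_{X^*}$, the set of vectors described in (a) is of the second category in $H=\ker f$. We shall construct a norm satisfying (4). By Baire's theorem, this proves both assertions.

*Step 1: finitely many directions.* For $N\in\mathbb N$, let $A_N$ be the set of $v\in X$ such that $\mathbb Rv$ has a metric selection $\sigma$ on $2B_X$ with

$$\|\sigma(x)-\sigma(y)\|\le N\omega(\|x-y\|).$$

The sets $A_N$ increase with $N$, contain $0$, and are invariant under multiplication by scalars. They are also closed. Indeed, let $v_n\in A_N$ tend to $v\neq0$, with selections $\tau_n(\cdot)v_n$. Then $\|\tau_n(x)v_n\|\le4$, so $\tau_n$ has a pointwise limit $\tau$ along a free ultrafilter. The map $\tau(\cdot)v$ shows that $v\in A_N$.

Consequently, for every $f\in B_{X^*}$, some $A_N\cap\ker f$ has an interior point in $\ker f$. So there are a unit vector $v_f\in\ker f$, a number $0<r_f\le\frac12$, and an integer $N_f$ such that

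$$v_f+u\in A_{N_f}\qquad\text{for}\quad u\in\ker f,\ \|u\|\le r_f.$$

The weak\* open set $\{g:|g(v_f)|<r_f/4\}$ contains $f$. Finitely many of these sets, belonging to $f_1,\dots,f_m$, therefore cover $B_{X^*}$. Write $v_i,r_i,N_i$ for the associated data, and put

$$Z:=\bigcap_i\ker f_i,\qquad E:=\operatorname{span}\{v_1,\dots,v_m\},\qquad N:=\max_iN_i,\qquad r:=\min_ir_i.$$

Choose a basis $e_1,\dots,e_n$ of $E$ with $\sum_j\|e_j\|\le\frac18$, and choose $\kappa>0$ with $3B_E\subset\operatorname{conv}\{\pm\kappa e_j\}$. Let

$$L:=\max\Big\{36N,\ \frac{18}{r\,\omega(1)}\Big\},$$

and fix $0<t_0\le\frac1{12}$ with $L\omega(t_0)\le1$.

*Step 2: comparison of second differences.* Let $x=z+e$, where $z\in Z$, $\frac78\le\|z\|\le1$, $e\in E$, and $\|e\|\le\frac18$. Let $k\in Z$ with $0<t:=\|k\|\le t_0$. We claim that

$$\Delta(x,k/2)\le\sum_{j=1}^n\Delta(x,\kappa se_j),\qquad\text{where}\quad s:=L\omega(t).\tag{5}$$

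Note that $s\le1$, that $9t/s\le r/2$, and that $\|x\|-\|e\|\ge\frac12$.

Choose $g\in B_{X^*}$ with $g(x)=\|x\|$. Then $g(z)\ge\frac12$. Choose $i$ with $|g(v_i)|<r_i/4$, and put

$$\lambda:=g(v_i)/g(z),\qquad a:=s(v_i-\lambda z).$$

Then $|\lambda|\le r_i/2$ and $g(a)=0$. Both numbers $\|x\pm a\|$ are at least $\|x\|$, and so

$$\max\|x\pm a\|\le\|x\|+\Delta(x,a).\tag{6}$$

Next, we have

$$\|x\pm k-2tz\|=\|(1-2t)x+2te\pm k\|\le\|x\|-2t(\|x\|-\|e\|)+t\le\|x\|.$$

By convexity, $\|x\mp k+2tz\|\ge\|x\|$. Thus $\|x+k-\mu z\|-\|x-k+\mu z\|$ is nonpositive at $\mu=2t$ and nonnegative at $\mu=-2t$. Take a zero $\mu\in[-2t,2t]$ of this function, and put $b:=k-\mu z$. Then $b\in Z$, $\|b\|\le3t$, and

$$\|x+b\|=\|x-b\|=\|x\|+\tfrac12\Delta(x,b).\tag{7}$$

The vector $v:=a+3b$ equals $s(v_i+u)$, where $u:=-\lambda z+3b/s$. Here $u\in Z$ and $\|u\|\le r_i$. Hence $v\in A_N$ and

$$\|v\|\ge s/2\ge18N\omega(t)\ge N\omega(6\|b\|).$$

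The points $x\pm3b$ lie in $2B_X$. They therefore have best approximations from $\mathbb Rv$ at distance at most $\|v\|$ from each other. So the hypothesis of Lemma 2 fails, and (6) and (7) give

$$\Delta(x,b)\le2\Delta(x,a).$$

Now $k=b+\mu z$, $a=s(v_i+\lambda e)-s\lambda x$, and $\mu z=\mu x-\mu e$. By convexity and (1),

$$\begin{aligned}\Delta(x,k/2)&\le\tfrac12\Delta(x,b)+\tfrac12\Delta(x,\mu z)\\&\le\Delta(x,a)+\tfrac12\Delta(x,\mu z)\\&\le\tfrac12\Delta\big(x,2s(v_i+\lambda e)\big)+\tfrac14\Delta(x,2\mu e).\end{aligned}$$

Both increments in the last line belong to $3sB_E\subset\operatorname{conv}\{\pm\kappa se_j\}$. This proves (5).

*Step 3: averaging.* Define

$$\Phi(z):=2^{-n}\int_{[-1,1]^n}\Big\|z+\sum_j\tau_je_j\Big\|\,d\tau\qquad\text{for}\quad z\in Z.$$

This function is even, convex, and continuous, and $\|z\|\le\Phi(z)\le\|z\|+\frac18$. If $\Phi(z)=1$, then (5) applies to every $x=z+\sum_j\tau_je_j$ in the integral. Integrate (5), applying (2) in the variable $\tau_j$ to the $j$th term. We obtain

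$$\Delta\Phi(z,k/2)\le\kappa^2L^2\omega(\|k\|)^2\qquad\text{for}\quad k\in Z,\ \|k\|\le t_0.$$

Lemma 1, with $c=1$, completes the proof of (a).

(b) We first record an inequality valid for any norm. Let $\varphi$ be the square of the norm. Take $u\in P_K(z)$ and $u'\in P_K(w)$, and put $x:=z-u$, $y:=w-u'$, and $\bar x:=(x+y)/2$. Comparing $u$ and $u'$ with $(u+u')/2\in K$, we get

$$\varphi(x)\le\varphi\Big(\bar x+\frac{z-w}2\Big),\qquad\varphi(y)\le\varphi\Big(\bar x-\frac{z-w}2\Big).$$

Hence

$$\Delta\varphi\Big(\bar x,\frac{x-y}2\Big)\le\Delta\varphi\Big(\bar x,\frac{z-w}2\Big).\tag{8}$$

Now let $\|\cdot\|$ satisfy (4). By separability, there is an injective bounded operator $T:X\to l_2$. Give $X$ the norm whose square is $\varphi(x):=\|x\|^2+\|Tx\|_2^2$. Best approximations from $K$ exist by compactness. If $z,w$ range over a bounded set, so do $x,y$. Thus (8) and (3) yield

$$\tfrac12\|T(x-y)\|_2^2\le C\omega(\|z-w\|)^2.$$

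The vector $u-u'=(z-w)-(x-y)$ lies in the finite-dimensional span of $K-K$, on which $T$ is bounded below. Hence $\|u-u'\|\le C'\omega(\|z-w\|)$. Taking $z=w$ gives uniqueness. If $\omega(t)=t$, then by homogeneity (3) holds for all $x,k$ with a single constant, and the last assertion follows. ∎

**COROLLARY 1.** (a) *If every line in a Banach space has a Hölder metric selection with an exponent greater than $\frac12$, possibly depending on the line, then the space is superreflexive.*

(b) *Every separable Banach space $X$ has an equivalent norm in which all lines have $\frac12$-Hölder metric projections. For $\frac12<\alpha\le1$, the exponent $\alpha$ can be attained if and only if $X$ has an equivalent $2\alpha$-smooth norm. Some exponent above $\frac12$ can be attained if and only if $X$ is superreflexive.*

*Proof.* For (a), apply Theorem 1(a) with $\omega(t):=\sum_{n\ge2}2^{-n}t^{1/2+1/n}$, for which $\omega(t)^2=o(t)$. Part (b) follows from Theorem 1, the trivial bound $\rho(t)\le t$, and Pisier's theorem. ∎

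We turn to sets defined by finitely many linear inequalities. In an infinite-dimensional space these include the closed subspaces of finite codimension.

**THEOREM 2.** *Let $X$ be a Banach space, let $0<\alpha\le1$, and put $q:=2/\alpha$.*

(a) *Suppose that the norm is Fréchet differentiable away from $0$, and that every closed subspace of codimension two has an $\alpha$-Hölder metric selection. Then $X$ has an equivalent $q$-convex norm.*

(b) *Conversely, let $X$ be separable and have an equivalent $q$-convex norm. Then $X$ has an equivalent Fréchet differentiable norm in which $P_K$ is single-valued and $\alpha$-Hölder for every nonempty set $K=\{x:Bx\le c\}$, where $B:X\to\mathbb R^m$ is bounded and linear and $m$ is arbitrary.*

*Proof.* Put $Y:=X^*$ and $p:=2/(2-\alpha)$, so that $1/p+1/q=1$.

(a) We may suppose that $X$ is infinite-dimensional. Each $g\in Y$ vanishes on some closed subspace $M$ of codimension two, and attains its norm at a unit coset in $X/M$. Since $M$ has a metric selection, this coset contains a unit vector. By James's theorem, $X$ is reflexive.

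Put $J(g):=\{x\in B_X:g(x)=\|g\|\}$. Let $A_N$ now be the set of pairs $(g,h)\in Y\times Y$ such that, for every $s\in(0,1]$, there exist

$$x\in J(g+sh),\quad x'\in J(g-sh)\qquad\text{with}\qquad\|x-x'\|\le N|h(x-x')|^\alpha.\tag{9}$$

These sets are closed, because $B_X$ is weakly compact and the norm is weakly lower semicontinuous.

Every linearly independent pair $(g,h)$ belongs to some $A_N$. To see this, let $\sigma$ be an $\alpha$-Hölder metric selection for $M:=\ker g\cap\ker h$, and let $F$ be a two-dimensional complement of $M$. Choose $z,z'\in F$ representing unit cosets at which $g+sh$ and $g-sh$ attain their norms. These vectors lie in a bounded set independent of $s$. Put $x:=z-\sigma(z)$ and $x':=z'-\sigma(z')$. Then $x\in J(g+sh)$, $x'\in J(g-sh)$, and

$$\|x-x'\|\le C\|z-z'\|^\alpha\le C'\big(|g(x-x')|+|h(x-x')|\big)^\alpha.$$

Moreover, $(g+sh)(x-x')\ge0\ge(g-sh)(x-x')$, so $|g(x-x')|\le h(x-x')$. This gives (9).

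By Baire's theorem there are $N$, $0<r\le1$, and an independent pair $(g_0,h_0)$ such that $(g,h)\in A_N$ whenever $\|g-g_0\|\le r$ and $\|h-h_0\|\le r$.

Let $\|g-g_0\|\le r$, $\|k\|\le t$, and $0<t/r\le s\le1$. Put $a:=sh_0$ and $v:=a+k$. Apply (9) with $h=v/s$ to obtain $x\in J(g+v)$ and $x'\in J(g-v)$. The definition of $J$ gives

$$0\le v(x-x')\le\Delta(g,2v)-\Delta(g,v)\le\Delta(g,4a)+\Delta(g,4k)$$

and

$$\Delta(g,v)-\Delta(g,a)\le k(x-x')\le t\|x-x'\|.$$

Since $\Delta(g,k/2)\le\frac12\Delta(g,v)+\frac12\Delta(g,a)$, we conclude that

$$\Delta(g,k/2)\le\Delta(g,a)+Nt\left(\frac{\Delta(g,4a)+\Delta(g,4k)}s\right)^\alpha.\tag{10}$$

Take $x_0\in J(g_0)$, and let $W:=\{w\in Y:w(x_0)=0\}$. On $W$ we have $\|g_0+w\|\ge\|g_0\|$. By Šmulian's criterion, there is $\eta>0$ such that

$$\|g_0+w\|\ge\|g_0\|+\eta\qquad\text{for}\quad w\in W,\ \|w\|\ge r/2.\tag{11}$$

Choose $\varepsilon>0$ with $\varepsilon\|h_0\|\le\min\{r/2,\eta/4\}$, and define

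$$\Psi(y):=\frac12\int_{-1}^1\|y+\tau\varepsilon h_0\|\,d\tau,$$

$$D(t):=\sup\{\Delta\Psi(y,k):\|y-g_0\|\le r/2,\ \|k\|\le t\}.$$

Clearly $D(t)\le2t$. Replace $t$ by $2t$ in (10), and average over $g=y+\tau\varepsilon h_0$. By (2) and Jensen's inequality, there is $C\ge1$ such that

$$D(t)\le Cs^2+Ct\left(s+\frac{D(8t)}s\right)^\alpha\qquad\text{for}\quad 2t/r\le s\le1.\tag{12}$$

Let $L:=\max\{2/r,129C\}$ and $s(t):=Lt^{p/2}$. We claim that $D(t)\le2Cs(t)^2$ for all $t>0$. If $s(t)>1$, this follows from $D(t)\le2t$. Suppose that $s:=s(t)\le1$ and that the claim holds at $8t$. Then $s\ge2t/r$, $D(8t)\le128Cs^2$, and $t=(s/L)^{2-\alpha}$. So (12) gives

$$D(t)\le Cs^2+C(129C)^\alpha L^{\alpha-2}s^2\le2Cs^2.$$

The claim follows by induction on the least $j\ge0$ with $s(8^jt)>1$.

Define $\Phi(w):=\Psi(g_0+w)+\Psi(g_0-w)$ on $W$, and let $c:=2\|g_0\|+\eta$. Since $\|y\|\le\Psi(y)\le\|y\|+\eta/4$, we have $\Phi(0)<c$. By (11), $\Phi(w)\le c$ implies $\|w\|<r/2$. For such $w$,

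$$\Delta\Phi(w,k)\le2D(\|k\|)\le4CL^2\|k\|^p.$$

By Lemma 1, $Y$ has an equivalent $p$-smooth norm. Its dual norm on the reflexive space $X$ is $q$-convex.

(b) Start with a $q$-convex norm on $X$. Then $Y$ is separable, reflexive, and $p$-smooth. Take finite-dimensional subspaces $\{0\}=F_0\subset F_1\subset\cdots$ with dense union in $Y$, and an injective bounded operator $T:Y\to l_2$. Put

$$\psi_0(g):=\sum_{n\ge0}2^{-n}d(g,F_n)^2,\qquad\psi(g):=\psi_0(g)+\|Tg\|_2^2.$$

If $f\in P_{F_n}(g)$, then $\|g-f\|\le\|g\|$, and the second difference of $d(\cdot,F_n)^2$ at $g$ is at most that of $\|\cdot\|^2$ at $g-f$. By (3), the equivalent norm $\sqrt\psi$ is therefore $p$-smooth.

It is also locally uniformly convex, by Kadec's classical argument. Indeed, suppose that $2\psi(g)+2\psi(g_j)-\psi(g+g_j)\to0$. Then $Tg_j\to Tg$, and $d(g_j,F_n)\to d(g,F_n)$ for every $n$. The second property makes $(g_j)$ relatively compact, and the first then gives $g_j\to g$.

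From now on, $\|\cdot\|$ denotes the norm on $X$ dual to $\sqrt\psi$, and $\varphi:=\|\cdot\|^2$. This norm is $q$-convex and Fréchet differentiable. In particular, $P_K$ is everywhere defined and single-valued. If $\|\cdot\|_0$ is dual to $\sqrt{\psi_0}$, then

$$\varphi(x)=\min_{h\in l_2}\big(\|x-T^*h\|_0^2+\|h\|_2^2\big).$$

It follows that $\Delta\varphi(x,T^*h)\le2\|h\|_2^2$. The range of $T^*$ is dense, so it contains a finite-dimensional complement $F$ of $\ker B$. Thus $\Delta\varphi(x,k)\le C\|k\|^2$ for all $x\in X$ and $k\in F$.

Let $x:=z-P_K(z)$ and $y:=w-P_K(w)$, and let $k\in F$ be the component of $z-w$ in the decomposition $X=F\oplus\ker B$. Since $K+\ker B=K$, replacing $w$ by $z-k$ does not change $y$. Hence (8) gives

$$S:=\|x\|^2+\|y\|^2-\tfrac12\|x+y\|^2\le C'\|z-w\|^2.$$

It remains to check that $S\ge c_R\|x-y\|^q$, with $c_R>0$, when $\|y\|\le\|x\|\le R$. We have

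$$2S=(\|x\|-\|y\|)^2+\big[(\|x\|+\|y\|)^2-\|x+y\|^2\big].$$

If $\|x\|-\|y\|\ge\frac12\|x-y\|$, the first term suffices. Otherwise $y\ne0$, and $\|y\|x/\|x\|$ is at distance at least $\frac12\|x-y\|$ from $y$. This gives

$$\|x+y\|\le\|x\|+\|y\|-2\|y\|\,\delta\Big(\frac{\|x-y\|}{2\|y\|}\Big).$$

The bracket is then at least a constant times $\|y\|^{2-q}\|x-y\|^q\ge R^{2-q}\|x-y\|^q$. So $z\mapsto z-P_K(z)$, and hence $P_K$, is $2/q$-Hölder. ∎

**COROLLARY 2.** *Each of the following conditions implies that the Banach space $X$ is isomorphic to a Hilbert space.*

(a) *Every line in $X$ and every line in $X^*$ has a Lipschitz metric selection.*

(b) *The norm is Gâteaux differentiable away from $0$, and every line and every closed subspace of finite codimension has a Lipschitz metric selection.*

*Proof.* Under (a), Theorem 1 gives equivalent 2-smooth norms on both $X$ and $X^*$, and Kwapień's theorem applies.

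Assume (b), with $X$ infinite-dimensional. Theorem 1 gives an equivalent 2-smooth norm. Let $Z$ be the subspace constructed in its proof, with $\omega(t)=t$. For a unit vector $z\in Z$, inequality (5) with $e=0$ and Gâteaux differentiability give

$$\Delta(z,k/2)\le\sum_{j=1}^n\Delta(z,\kappa L\|k\|e_j)=o(\|k\|)\qquad\text{as}\quad k\to0\text{ in }Z.$$

So the original norm, restricted to $Z$, is Fréchet differentiable. Each closed subspace of codimension two in $Z$ has finite codimension in $X$, and its metric selection restricts to $Z$. By Theorem 2(a), $Z$ has an equivalent 2-convex norm. By Kwapień's theorem, $Z$, and hence $X$, is isomorphic to a Hilbert space. ∎

*Remarks.* By Corollary 1, the conclusion of Li's theorem fails for some line in every equivalent norm on $c_0$, $l_1$, $C[0,1]$, or $L_1[0,1]$. In each of these spaces, the best Hölder exponent attainable on all lines by renorming is $\frac12$. The conclusion also fails in every renorming of an infinite-dimensional Banach space whose finite-dimensional subspaces are all polyhedral, since such a space is not reflexive [16]. For $L_p[0,1]$ with $1<p<\infty$, the best attainable exponent on lines is $\min\{p,2\}/2$.

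One cannot always take $H=X$ in Theorem 1(a). In $l_1$, consider the vectors $v$ for which $\beta:=\inf|\sum_i\pm v_i|$ is positive, the infimum being over all choices of signs. They form a dense open set. For such $v$, every one-sided derivative of $\tau\mapsto\|z-\tau v\|_1$ has absolute value at least $\beta$. Best approximation from $\mathbb Rv$ is therefore strongly unique with a constant independent of $z$, and so it is Lipschitz by Cheney's argument, as used in [14].

Separability enters Theorem 1(b) only through the existence of an injective bounded operator into a Hilbert space. Fréchet differentiability enters Theorem 2(a) only through (11). We do not know whether the differentiability assumptions in Theorem 2(a) and Corollary 2(b) can be removed.

We close with an account of earlier work. Lipschitz continuity of best approximation from finite-dimensional subspaces has mostly been studied one norm at a time. See Holmes and Kripke [11] for $L_p$, Cline [5] and Berdyshev [1] for the uniform norm, and Deutsch and Li [6] for $L_1$. Finzel and Li [9] proved the analogue of Li's theorem for the $p$-norms on $\mathbb R^n$. Borodin, Druzhinin, and Chesnokova [3] showed that, for $1<p<\infty$ and $p\ne2$, a finite-dimensional subspace of $L_p$ has a Lipschitz metric projection precisely when its elements are supported on finitely many atoms. Theorem 1 separates two causes of this failure in $L_p[0,1]$. For $p>2$ a change of norm removes it, while for $p<2$ no change of norm does. Burusheva [4] constructed a strictly convex three-dimensional space in which no line has a Lipschitz metric projection. So the renorming in Theorem 1(b) is needed even in finite dimensions.

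Estimates of metric projections in terms of $\rho$ and $\delta$ go back to Björnestål [2]. Hájek and Medina [10] used norms that are uniformly convex in every direction to obtain metric projections onto compact convex sets that are uniformly continuous on bounded sets. Parts (b) of our theorems combine these ideas with standard renorming formulas from [7]. The main contribution lies in parts (a), which recover smoothness and convexity from the metric projections, and for which we know of no precedent. Two of their ingredients are familiar in renorming theory [7, 8]: smoothing by convolution, and passing from local to uniform smoothness.

Finally, suppose that *every* closed subspace of $X$ has a Lipschitz metric selection. Then $X$ is reflexive, every closed subspace is complemented by a theorem of Lindenstrauss [15], and $X$ is isomorphic to a Hilbert space by the theorem of Lindenstrauss and Tzafriri [17]. A version for Lipschitz retractions onto compact convex sets appears in [10]. That argument gives no information in the setting of Corollary 2, because lines and closed subspaces of finite codimension are complemented in every Banach space.
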